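# The Instability of OKRidge: One Observation Can Change a Constant Fraction of the Optimal Sparse Ridge Model

Claude

*Autonomous unpublished manuscript*

## Abstract

OKRidge solves $k$-sparse ridge regression to certified optimality. Its existing reliability analysis treats a convex surrogate in the limit of vanishing noise. We study the certified optimum itself, for Gaussian designs with proportional sample size, dimension and sparsity, at any bounded signal-to-noise ratio. Best subset selection is included. We prove that the optimum is chaotic: a method that sees all but $m$ observations can approximately locate it, or its support, with probability at most $Ce^{-cm}$. Hence deleting one observation changes a constant fraction of the selected features with probability bounded away from zero, and no stable algorithm approximates the optimum. We also show that an additive optimality gap of $t$ noise variances is compatible with $e^{\Theta(t)}$ substantially different models. The proof combines a count of all supports, a cavity argument that needs no convexity, and a spectral inequality for rotation-invariant functions.

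## 1 Introduction

Sparse ridge regression is used when the identity of the selected features matters. We consider the linear model

$$y=X\beta^*+\epsilon, \tag{1}$$

where $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1)$ entries, $\beta^*$ is fixed, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The $k$-sparse ridge regression optimization ($k$-SRO) is

$$\hat\beta=\arg\min_{\|\beta\|_0\le k}\mathcal L(\beta),\qquad \mathcal L(\beta):=\|y-X\beta\|^2+\lambda\|\beta\|^2. \tag{2}$$

We write $\hat S$ for the support of $\hat\beta$. The case $\lambda=0$ is best subset selection.

OKRidge [2] solves (2) by branch and bound. Li, Wang and Liu [1] ask whether its output is reliable. They replace (2) by an unconstrained convex problem, apply the Convex Gaussian Min-max Theorem (CGMT), and let $\sigma\to0$ before $d\to\infty$. This leaves open the reliability of $\hat\beta$ itself at a positive noise level.

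Breiman [6] argued from heuristics and simulations that subset selection is unstable. Discontinuity alone says little about the size of this effect. Hard thresholding of $d$ sample means is discontinuous, yet one observation moves only about $\sqrt n$ of them across the threshold when $d\asymp n$.

We show that for (2) the effect has the largest possible order. Suppose $n\asymp d\asymp k$ and $\|\beta^*\|/\sigma$ is bounded, as specified in Assumption 3.1. For every vector $\tilde\beta$ and set $\tilde S$ computed without $m$ of the observations,

$$\mathbb P\big(\|\hat\beta-\tilde\beta\|\le c\sigma\ \text{ or }\ |\hat S\triangle\tilde S|\le ck\big)\le Ce^{-cm}. \tag{3}$$

The predictor may know $\beta^*$ and have unlimited computing power. Three consequences follow.

- With probability at least $c$, deleting one observation changes at least $ck$ selected features. It also moves $\hat\beta$ by a constant fraction of its entire estimation error.
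- No estimator that is stable under replacing one observation approximates $\hat\beta$. This covers polynomials of degree $o(n)$ with bounded second moment.
- The solutions within $t\sigma^2$ of optimal contain $e^{\Theta(t)}$ well-separated models, for $1\ll t\le n$. A relative optimality gap $o(1/n)$ locates the optimum, while a relative gap much larger than $1/n$ does not.

### 1.1 Outline

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 proves a property shared by all supports. Section 5 shows that this property is incompatible with a predictable optimum, which gives (3). Section 6 derives the consequences, and Section 7 concludes. Limitations are in Appendix A and proofs are in Appendices B–G.

## 2 Related work

### 2.1 Optimal Methods and Their Error Analysis

Mixed-integer methods [3, 4] and OKRidge [2] made exact solutions of (2) available at large scale. Precise error analysis through the CGMT [5, 1] requires convexity. Nonrigorous replica calculations predict replica symmetry breaking for $\ell_0$ regression [11, 12]. Recent theorems determine the limiting free energy of nonconvex perceptron models [13, 14]. Such formulas describe the objective up to $o(n)$, whereas one observation perturbs it by order one.

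### 2.2 Instability of Subset Selection

Breiman described both the instability of subset selection [6] and the multiplicity of almost equally good models, which he called the Rashomon effect [7]. Xu, Caramanis and Mannor [8] prove a conflict between sparsity and uniform stability, using worst-case data with duplicated features. Tibshirani [9] studies the degrees of freedom created by model search. Gamarnik and Zadik [10] prove an overlap gap for binary coefficients at sublinear sparsity. To our knowledge, no earlier result shows a change of order $k$ caused by one typical observation with independent features.

### 2.3 Chaos in Random Optimization

Disorder chaos and multiple near-optima are known for Gaussian spin glasses [15, 16, 17], under perturbations of much more than a $1/n$ fraction of the disorder. Order-one gaps between distant optima are known for pure spherical models [18]. System-wide jumps of the ground state were predicted for the Sherrington–Kirkpatrick model in [19]. Huang and Sellke [20] prove that polynomials of degree $o(n)$ cannot find stable local optima of spin glasses.

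Our proof borrows several ideas. Removing rows and columns is the cavity method [21, 22]. Section 4 is motivated by the negative entropy of the replica-symmetric solution [21]. It uses a Kac–Rice count, as in [23], and a debiased estimator, as in [24]. The spectral view of sensitivity comes from [25].

## 3 Preliminary

### 3.1 The Proportional Regime

**Assumption 3.1.** We have $\sigma>0$ and, for a constant $K\ge2$,

$$\frac nK\le k\le\Big(1-\frac1K\Big)\min(n,d),\qquad d\le Kn,\qquad \|\beta^*\|\le K\sigma,\qquad 0\le\lambda\le Kn.$$

The vector $\beta^*$ may be $k$-sparse, but need not be. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. We assume $n\ge C$. Adding or deleting at most $n/(2K)$ observations preserves the assumption with $2K$ in place of $K$.

The objective values of two different supports of size $k$ are different rational functions of the data. Thus $\hat\beta$ is almost surely unique, and $|\hat S|=k$. By scale equivariance, **we set $\sigma=1$ in all definitions and proofs**, and restore it in the main statements.

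### 3.2 Gaussian Tools

We use the following standard facts [26, 27] for a standard Gaussian vector $g$.

- **Concentration.** If $f$ is $L$-Lipschitz, then $\mathbb P(|f(g)-\mathbb Ef(g)|\ge u)\le2e^{-u^2/(2L^2)}$.
- **Poincaré inequality.** $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$.
- **Divergence inequality.** For a polynomial vector field $u$, $\mathbb E(g^\top u-\operatorname{div}u)^2\le\mathbb E\|u\|^2+\mathbb E\|\nabla u\|_F^2$.
- **Sudakov's inequality.** If $x_1,\dots,x_N$ are $\varepsilon$-separated, then $\mathbb E\max_i g^\top x_i\ge c\varepsilon\sqrt{\log N}$.
- **Hermite expansion.** A square-integrable $f$ is an orthogonal sum $\sum_Df_D$ of components of Hermite degree $D$, and $\mathbb E\|\nabla f_D\|^2=D\,\mathbb E\|f_D\|^2$. Conditioning on linear functions of $g$ preserves each degree.

The last fact, and the Poincaré and divergence inequalities, extend to Hilbert-valued functions coordinatewise.

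### 3.3 Basic Concepts

Let $Z=[\epsilon,X]$, with the noise as column $0$. This is a standard Gaussian matrix. The estimator $\hat\beta$ is invariant under $Z\mapsto OZ$ for every orthogonal $O$. Define

$$v(\beta)=(1,\beta^*-\beta),\quad r(\beta)=Zv(\beta),\quad R(\beta)=\frac{\|r(\beta)\|^2}{n},\quad V(\beta)=\|v(\beta)\|^2.$$

Here $r$ is the residual, $R$ is the training error and $V\ge1$ is the test error. Put $\ell=\lambda/n$, $\theta=\sqrt n\beta^*$ and $F=\mathcal L(\hat\beta)$. The solutions compatible with an optimality gap $t\sigma^2$ form the set

$$\mathcal R_t=\{\beta:\|\beta\|_0\le k,\ \mathcal L(\beta)\le F+t\sigma^2\}.$$

**Lemma 3.2.** *There is a rotation-invariant event $\Omega$, of probability at least $1-Ce^{-cn}$, on which the following hold.*

*(i) $\|Z\|_{\rm op}\le C\sqrt n$, and $\|Zv\|\ge c\sqrt n\|v\|$ whenever $\|v\|_0\le k+n/(2K)$.*

*(ii) If $\|\beta\|_0\le k+n/(4K)$ and $\mathcal L(\beta)\le\|y\|^2+n$, then $\|\beta\|\le C$, $V(\beta)\le C$ and $c\le R(\beta)\le C$.*

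*(iii) If $t\le n$ and $\beta,\beta'\in\mathcal R_t$, then $n\|\beta-\beta'\|^2\le C(t+|\operatorname{supp}\beta\,\triangle\operatorname{supp}\beta'|)$.*

The proof is in Appendix B.

## 4 A Property of Every Support

Fix $S$ with $|S|=k$. Let $\beta$ be the ridge fit on $S$, with residual $r$ and errors $R,V$. Define

$$b=\sqrt n\beta,\qquad g=X^\top r/\sqrt n,\qquad a=\sqrt{R/V}. \tag{4}$$

Stationarity gives $g_j=\ell b_j$ on $S$. On $\Omega$ we have $c\le a\le C$.

For convex estimators, $a$ is the degrees-of-freedom factor that makes the debiased vector $g+ab$ approximately Gaussian. The next lemma bounds the law of this vector, for every support, by a Gaussian mixture that does not depend on the support.

**Lemma 4.1.** *Fix $S$, $\alpha>0$ and $0<x_0\le1/2$, and let $H=g+\alpha b$. For every Borel set $\mathcal A\subset\mathbb R^d$,*

$$\mathbb P\big(\Omega,\ H\in\mathcal A,\ |\alpha^2/a^2-1|\le x_0\big)\le Cn\,e^{nx_0^2/2}\int_c^C\mathbb P\big(\mathcal N(\alpha\theta,RI_d)\in\mathcal A\big)\,dR.$$

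Suppose $|g_j+ab_j|$ separated the selected features from the others. Increasing $a$ by $\varepsilon$ would then open an empty interval of length about $\varepsilon$. A Gaussian vector pays $e^{-c\varepsilon n}$ for such an interval, while Lemma 4.1 loses only $e^{C\varepsilon^2n}$. This gives the following theorem.

**Theorem 4.2.** *There is $\eta=\eta(K)\in(0,1/K)$ such that the following holds with probability at least $1-Ce^{-cn}$. For every $S$ of size $k$ there is $\tau\in[0,C]$ with*

$$\#\{j\in S:(a+\ell)|b_j|\le\tau\}\ge\eta n,\qquad \#\{j\notin S:|g_j|\ge\tau+\eta\}\ge\eta n. \tag{5}$$

Both proofs are in Appendix C.

## 5 The Stability Analysis for OKRidge

### 5.1 From Predictability to a Better Solution

We resample the data in two independent ways.

- Let $I$ be the last $m$ rows. Write $\beta^I$ for the solution of (2) after these observations are replaced by fresh ones.
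- Let $J$ be an independent, uniformly random $p$-subset of $\mathcal J=\{j:|\theta_j|\le K\sqrt{2/\eta}\}$. Write $\beta^J$ for the solution after the columns $X_J$ are redrawn from their conditional law given $(y,X_{-J})$.

Since $\|\theta\|^2\le K^2n$, at most $\eta n/2$ features lie outside $\mathcal J$.

**Theorem 5.1.** *There are $\rho>0$ and an integer $M$, depending only on $K$, such that for $1\le p\le\rho^2n$ we have $m:=Mp\le n/2$ and*

$$\mathbb P\big(\|\hat\beta-\beta^I\|\le\rho,\ \|\hat\beta-\beta^J\|\le\rho\big)\le Ce^{-cp}.$$

The proof is in Appendix D. Closeness to $\beta^I$ implies that a random perturbation of $y$ of squared norm $s^2$ can be absorbed at a cost of about $as^2$. Closeness to $\beta^J$ lets us treat a change of the coefficients in $J$ as such a perturbation. The two groups of features in (5) then yield a solution better than $\hat\beta$.

### 5.2 From Observations to Features

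Theorem 5.1 involves features, but (3) involves only observations. Rotation invariance connects them, because an invariant function of high degree must depend on many rows. Write $\|f\|_2^2=\mathbb E\|f\|^2$.

**Lemma 5.2.** *Let $f(Z)$ be Hilbert-valued and of pure Hermite degree $D$.*

*(i) Suppose $f(OZ)=f(Z)$ for all orthogonal $O$. If $f'$ is its conditional expectation given all rows but one, then*

$$\Big(1-\frac Dn\Big)\|f\|_2^2\le\|f'\|_2^2\le\Big(1-\frac{D}{2n+3D}\Big)\|f\|_2^2.$$

*(ii) Suppose $f$ is a function of $(y,X_{-T})$. Then*

$$\sum_{j\notin T}\big\|f-\mathbb E[f\mid y,X_{-(T\cup\{j\})}]\big\|_2^2\le(1+K^2)D\|f\|_2^2.$$

The proof is in Appendix E and holds for any number $n\ge2$ of rows.

### 5.3 Stability Analysis

We now state the main result.

**Theorem 5.3.** *Under Assumption 3.1, let $1\le m\le n$. Let $\tilde\beta\in\mathbb R^d$ and $\tilde S\subset[d]$ be any measurable functions of the first $n-m$ observations and of independent randomness. Then*

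$$\mathbb P\big(\|\hat\beta-\tilde\beta\|\le c\sigma\big)+\mathbb P\big(|\hat S\triangle\tilde S|\le ck\big)\le Ce^{-cm}.$$

The proof is in Appendix F.

*Remark 5.4.* The distances $c\sigma$ and $ck$ do not shrink with $m/n$. By Lemma 3.2, $\|\hat\beta-\beta^*\|\le C\sigma$ with high probability. Thus any diverging number of observations, however slowly it grows, controls a constant fraction of the estimation error.

## 6 Consequences

The proofs for this section are in Appendix G. Assumption 3.1 is in force throughout.

### 6.1 The Effect of One Observation

**Corollary 6.1.** *Let $\hat\beta^-$, with support $\hat S^-$, solve (2) after the last observation is deleted. Then*

$$\mathbb P\big(\|\hat\beta-\hat\beta^-\|\ge c\sigma\ \text{ and }\ |\hat S\triangle\hat S^-|\ge ck\big)\ge c.$$

By exchangeability, the expected number of observations with this effect is at least $cn$.

**Corollary 6.2.** *Let $\mathsf A$ be any estimator, and let $Z^{(i)}$ be the data with observation $i$ resampled. Put*

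$$\vartheta=\frac1n\sum_{i=1}^n\mathbb E\min\big\{1,\|\mathsf A(Z)-\mathsf A(Z^{(i)})\|/\sigma\big\}.$$

*Then $\mathbb P(\|\mathsf A(Z)-\hat\beta\|\le c\sigma)\le C\vartheta\log(e/\vartheta)+Ce^{-cn}$. If $\mathsf A$ is a polynomial of degree $D$ with $\mathbb E\|\mathsf A\|^2\le B\sigma^2$, then $\vartheta\le\sqrt{2BD/n}$.*

### 6.2 The Effect of the Optimality Gap

Let $N_\varepsilon(t)$ be the largest size of an $\varepsilon\sigma$-separated subset of $\mathcal R_t$.

**Theorem 6.3.** *(i) For $1\le t\le n$, with probability at least $1-Ce^{-ct}$, the set $\mathcal R_t$ contains at least $e^{ct}$ vectors that are pairwise $c\sigma$ apart and whose supports pairwise differ in at least $ck$ features.*

*(ii) For $1/n\le t\le n$ and $\varepsilon,u>0$,*

$$\mathbb P\big(\log N_\varepsilon(t)\ge u\big)\le\frac C\varepsilon\sqrt{\frac tu}+Ce^{-cn}.$$

Thus, for a small fixed $\varepsilon$, $\log N_\varepsilon(t)$ is of order $t$ in probability as $t\to\infty$. Taking $u=\log2$ shows that the diameter of $\mathcal R_t$ is $o_P(\sigma)$ as $t\to0$. Since $F\asymp n\sigma^2$, the critical relative gap is $1/n$. Any fixed relative tolerance admits exponentially many well-separated models.

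## 7 Conclusion

In the proportional regime, the optimum certified by OKRidge depends on single observations at the scale of the whole model. This holds with independent features, with a ridge parameter up to order $n$, and at every bounded signal-to-noise ratio. A certificate of optimality therefore does not make the selected features reproducible, and a stable method must stay a positive distance from the optimum.

# Appendix

## A Limitation and Impact

**Limitation.** The proofs use the isotropic Gaussian design. The constants are not optimized and deteriorate as $K$ grows, so the effect may be small at high signal-to-noise ratio. The results do not cover $\sigma\to0$ with $\beta^*$ fixed, where exact support recovery is possible. We report no experiments.

**Impact.** When a sparse model is interpreted scientifically, the stability of its support should be checked separately from its optimality.

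## B Proof of Lemma 3.2

Let $\Omega$ be the event in (i). The operator norm bound is standard. For a fixed unit vector $v$ and $u\in(0,1)$, we have $\mathbb P(\|Zv\|\le2u\sqrt n)\le(Cu)^n$. Since $k+n/(2K)\le(1-\frac1{2K})n$, the sparse unit vectors have a $(u/C)$-net of size at most $2^{d+1}(C/u)^{(1-1/(2K))n}$. The union bound is $C^nu^{n/(2K)}$, which is at most $e^{-n}$ for a small constant $u$. The operator norm bound extends the estimate from the net, proving (i).

Part (ii) follows from $cnV\le\|r\|^2\le\|y\|^2+n\le Cn$.

For (iii), let $q$ be the size of the symmetric difference. If $q>n/(4K)$, use (ii). Otherwise let $\bar\beta$ be the ridge fit on the union of the supports, which has size at most $k+q$. Keeping its $k$ largest entries changes it by squared norm at most $q\|\bar\beta\|^2/k\le Cq/n$. By stationarity, this increases $\mathcal L$ by at most $Cq$. Hence $\mathcal L(\bar\beta)\ge F-Cq$. By stationarity and (i),

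$$cn\|\beta-\bar\beta\|^2\le\mathcal L(\beta)-\mathcal L(\bar\beta)\le t+Cq.$$

The same bound holds for $\beta'$. ∎

## C Proofs of Lemma 4.1 and Theorem 4.2

### C.1 Proof of Lemma 4.1

**Law at a fixed vector.** Fix a deterministic $\beta$ supported on $S$, and write $v=v(\beta)$, $r=Zv$ and $w=Z^\top r$. Then $r\sim\mathcal N(0,VI_n)$. By Stirling's formula, the density of $R$ is at most

$$\frac{C\sqrt n}{R}\exp\Big\{\frac n2\Big(1+\log\frac RV-\frac RV\Big)\Big\}. \tag{6}$$

Given $r$, the vector $w-(nR/V)v$ is isotropic Gaussian on $v^\perp$ with variance $nR$. Deleting coordinate $0$ maps $v^\perp$ onto $\mathbb R^d$ with Jacobian $V^{-1/2}$. By Pythagoras,

$$\|w-(nR/V)v\|^2=\|w-\alpha nv\|^2-n^2V(\alpha-R/V)^2.$$

Also $w_j-\alpha nv_j=\sqrt n(H_j-\alpha\theta_j)$ for $j\ge1$. So the conditional density of $(w_1,\dots,w_d)$ is at most

$$\sqrt V\,n^{-d/2}\exp\Big\{\frac{nV}{2R}\Big(\alpha-\frac RV\Big)^2\Big\}\varphi_R(H), \tag{7}$$

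where $\varphi_R$ is the density of $\mathcal N(\alpha\theta,RI_d)$.

**Law at the ridge fit.** The fit is the zero of the affine map $\beta\mapsto w_S-\lambda\beta_S$, whose absolute Jacobian is $\Lambda=\det(X_S^\top X_S+\lambda I)$. Let $\pi_\beta(r,w)$ denote the joint density at fixed $\beta$. At the fit, the triple $(\beta_S,r,w_{[d]\setminus S})$ has density

$$\pi_\beta(r,w)\,\mathbb E[\Lambda\mid r,w]\quad\text{evaluated at }w_S=\lambda\beta_S. \tag{8}$$

To verify this, let $\phi$ be a continuous function of the triple with compact support in $\{r\ne0\}$, and let $\chi_u$ be a compactly supported approximate identity. Consider

$$\mathbb E\int\phi\cdot\chi_u(w_S-\lambda\beta_S)\,\Lambda\,d\beta_S.$$

A change of variables shows that this converges to the expectation of $\phi$ at the fit. Fubini's theorem and continuity show that it converges to the integral of $\phi$ against (8).

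**The determinant.** Given $(r,w)$, the matrix $Z$ has the law of $rw^\top/\|r\|^2+P_r^\perp\tilde ZP_v^\perp$, with $\tilde Z$ standard Gaussian. Therefore

$$X_S^\top X_S=\frac{w_Sw_S^\top}{\|r\|^2}+G^\top G,$$

where $G$ has $n-1$ independent centered Gaussian rows with a common covariance at most $I$. At $w_S=\lambda\beta_S$, the rank-one term multiplies $\det(G^\top G+\lambda I)$ by at most $1+\lambda\|\beta\|^2/\|r\|^2$. This is at most $C$ in the range allowed by $\Omega$.

A principal minor of $G^\top G$ of order $i$ has mean at most $n!/(n-i)!$. Since $(\alpha n)^{n-i}/(n-i)!\le e^{\alpha n}$,

$$\frac{n!}{(n-i)!}\le C\sqrt n\,(\alpha n)^ie^{n(\alpha-1-\log\alpha)}.$$

Expanding the determinant in principal minors gives

$$\mathbb E[\Lambda\mid r,w]\le C\sqrt n\,n^k(\alpha+\ell)^ke^{n(\alpha-1-\log\alpha)}. \tag{9}$$

**Combining the bounds.** At the fit, $H_j=\sqrt n(\alpha+\ell)\beta_j$ on $S$ and $H_j=w_j/\sqrt n$ off $S$. Hence

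$$d\beta_S\,dw_{[d]\setminus S}=n^{d/2-k}(\alpha+\ell)^{-k}\,dH.$$

This cancels the factor $n^{-d/2}$ in (7) and the factor $n^k(\alpha+\ell)^k$ in (9). The exponents in (6), (7) and (9) sum to

$$\frac n2(x-1-\log x),\qquad x=\frac{\alpha^2V}{R}=\frac{\alpha^2}{a^2}.$$

For $|x-1|\le x_0\le1/2$, this is at most $nx_0^2/2$. Integrate over $H\in\mathcal A$ and $R\in[c,C]$. ∎

### C.2 Proof of Theorem 4.2

We choose small constants $\tau_0$, $\varepsilon$ and $\eta$, in that order. Work on $\Omega$, and suppose that $S$ has no threshold satisfying (5).

Let $\tau$ be the $\lceil\eta n\rceil$-th smallest value of $(a+\ell)|b_j|$ on $S$. At least $k/2$ values are at least $\tau$, and $\|b\|^2\le Cn$, so $\tau\le C$. The first inequality in (5) holds, so the second fails.

Choose $\alpha\in\varepsilon\mathbb Z$ with $a+\varepsilon\le\alpha\le a+2\varepsilon$. Then $|\alpha^2/a^2-1|\le C\varepsilon\le1/2$. Apart from at most $2\eta n$ indices,

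$$|H_j|\ge\tau(1+c\varepsilon)\quad(j\in S),\qquad |H_j|<\tau+\eta\quad(j\notin S). \tag{10}$$

There are boundedly many choices of $\alpha$, so we may fix one.

**Case $\tau\le\tau_0$.** Since $d-k\ge n/K^2$, at least $n/(2K^2)$ coordinates satisfy $|H_j|\le2\tau_0$. Under each Gaussian law in Lemma 4.1, this has probability at most $2^d(C\tau_0)^{n/(2K^2)}$. For small $\tau_0$, the resulting bound is exponentially small even after summing over all $S$.

**Case $\tau>\tau_0$.** There is $c_1>0$, independent of $\varepsilon$, such that the first bound in (10) is at least $\tau+4c_1\varepsilon$. Take $\eta\le c_1\varepsilon$. Then some $\tau'\in c_1\varepsilon\mathbb Z\cap[0,C]$ satisfies

$$\#\{j:|H_j|\in[\tau',\tau'+c_1\varepsilon]\}\le2\eta n,\qquad \big|S\,\triangle\,\{j:|H_j|\ge\tau'\}\big|\le2\eta n. \tag{11}$$

Fix $\tau'$, again among boundedly many choices. A given $H$ satisfies the second condition for at most $e^{C\eta\log(1/\eta)n}$ sets $S$.

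At least $d/2$ indices have $|\theta_j|\le C$. Under $\mathcal N(\alpha\theta,RI)$, the count in the first condition is therefore a sum of independent indicators with mean at least $c_2\varepsilon n$. If $4\eta\le c_2\varepsilon$, Chernoff's inequality bounds the probability of that condition by $e^{-c_2\varepsilon n/8}$. Summing Lemma 4.1 over $S$ gives

$$Cn\exp\big\{n\big(C\varepsilon^2-c_2\varepsilon/8+C\eta\log(1/\eta)\big)\big\}.$$

This is exponentially small once $\varepsilon$, and then $\eta$, are small enough. ∎

## D Proof of Theorem 5.1

In this appendix, $a,b,g,R,V$ and $\hat r$ refer to $\hat\beta$. Fix a constant $\iota>0$ with $(a+\ell)\iota\le\eta$ on $\Omega$. We choose $\zeta>0$ small with $\iota/\zeta$ an integer, set $M=\lceil\zeta^{-2}\rceil$, and finally choose $\rho\le\zeta^2$ small in terms of $\zeta$. Then $m\le n/2$. Until the last paragraph, $c$ and $C$ do not depend on $\zeta$ or $\rho$.

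### D.1 Configurations

Put $q=\lceil\eta p/(4K)\rceil$. For $S=\hat S$, each set in (5) makes up a fraction at least $\eta/(2K)$ of $\mathcal J$. Apply Hoeffding's inequality for sampling without replacement. With probability at least $1-Ce^{-cp}$, there are $q$-element sets $J_1\subset J\cap\hat S$ and $J_2\subset J\setminus\hat S$ with

$$(a+\ell)|b_j|\le\tau\quad(j\in J_1),\qquad |g_j|\ge\tau+\eta\quad(j\in J_2). \tag{12}$$

On $\Omega$, we then have $|b_j|+\iota\le C_0$ on $J_1$, for a constant $C_0$.

A *configuration* consists of disjoint $q$-subsets $J_1,J_2$ of $J$, with union $T$, and two vectors $b^\circ,b'\in(\zeta\mathbb Z\cap[-C_0,C_0])^T$ with $\|b^\circ\|\le\|b'\|$. Set

$$s^2=\|b'\|^2-\|b^\circ\|^2\le Cp.$$

Given $J$, there are at most $(C/\zeta)^{2p}$ configurations. Each configuration-dependent estimate below fails, on $\Omega$, with probability at most $C\exp(-c\zeta^4p/\rho^2)$. We choose $\rho$ so that all of them hold simultaneously, apart from probability $Ce^{-p}$.

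Independently of everything else, let $u$ be a uniform unit vector supported on $I$. Let $\chi$ be an independent chi variable with $n$ degrees of freedom, and put $\xi=\chi u$.

### D.2 Estimates for the Columns

For $T\subset J$, put $\nu=\|\beta_T^*\|$ and $e=\beta_T^*/\nu$, and define

$$G_T=X_T(I-ee^\top)+\frac{(X_Te-\nu\epsilon)e^\top}{\sqrt{1+\nu^2}}.$$

If $\nu=0$, set $G_T=X_T$. This matrix is standard Gaussian. It is independent of $X_{-T}$ and $\epsilon+X_T\beta_T^*$, and hence of $(y,X_{-T})$. Since $T\subset\mathcal J$, on $\Omega$ we have

$$\|X_T-G_T\|_{\rm op}\le C\nu\sqrt n\le C\sqrt p. \tag{13}$$

Redrawing $X_J$ amounts to replacing $G_J$ by an independent copy $G'$. Thus $\beta^J$ is measurable with respect to $\mathcal F_T=\sigma(J,y,X_{-T},G')$, and $G_T$ is standard Gaussian given $\mathcal F_T$.

Every event in this subsection is invariant under a simultaneous rotation of $(Z,G',\xi)$. The law of $(Z,G')$ is rotation invariant, so the probability of such an event depends on $\xi$ only through the law of $\|\xi\|$. **We may therefore compute these probabilities with $\xi\sim\mathcal N(0,I_n)$.**

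Fix a configuration and define

$$\mathcal C=\{\beta\in\mathbb R^{[d]\setminus T}:\|\beta\|_0\le k-q,\ \|\beta-\beta^J_{-T}\|\le4\rho\},$$

$$\bar r=y-X_{-T}\beta^J_{-T},\qquad h=X_T^\top\bar r/\sqrt n,$$

$$Q(x)=\min_{\beta\in\mathcal C}\big\{\|y-X_{-T}\beta-x/\sqrt n\|^2+\lambda\|\beta\|^2\big\}.$$

Configurations with an empty constraint set are ignored, here and in D.3. Expanding the square gives

$$Q(x)=\Gamma(x)-\frac{2x^\top\bar r}{\sqrt n}+\frac{\|x\|^2}{n}.$$

The function $\Gamma$ is an $\mathcal F_T$-measurable minimum of affine functions. Its Lipschitz constant is at most $8\rho\|X_{-T}\|_{\rm op}/\sqrt n$, which is at most $C\rho$ on $\Omega$.

Given $\mathcal F_T$, both $G_Tb'$ and $G_Tb^\circ+s\xi$ have law $\mathcal N(0,\|b'\|^2I)$. By concentration, their values of $\Gamma(x)+\|x\|^2/n$ differ by at most $C\zeta p$. The failure probability is as stated in D.1, because $\|b'\|^2\le Cp$ and $n\ge p/\rho^2$. By (13), replacing $G_T$ by $X_T$ changes these values by at most $C\rho p$. Hence

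$$Q(X_Tb')\le Q(X_Tb^\circ+s\xi)-2h^\top(b'-b^\circ)+\frac{2s\,\xi^\top\bar r}{\sqrt n}+C\zeta p. \tag{14}$$

Let $\hat r_2$ be the optimal residual in (2) when the columns $J_2$ are unavailable. The vector $\hat r_2-\bar r$ is $\mathcal F_{J_2}$-measurable. Gaussian tail bounds, with (13) applied to $J_2$, give the further configuration-dependent estimates

$$\|X_{J_2}^\top(\hat r_2-\bar r)\|\le\frac{C\zeta}{\rho}\sqrt p\,\|\hat r_2-\bar r\|,\qquad |\xi^\top(\hat r-\bar r)|\le\frac\zeta\rho\sqrt p\,\|\hat r-\bar r\|. \tag{15}$$

We also require the single event

$$|\xi^\top\hat r|\le\zeta\sqrt p\,\|\hat r\|, \tag{16}$$

which fails with probability at most $2e^{-\zeta^2p/2}$.

### D.3 Estimates for the Rows

We now use that $\xi=\chi u$ is supported on $I$. Write $Z_I$ for the rows in $I$, and $\mathcal L_0$ for the objective without them. The vector $\bar v=v(\beta^I)$ is independent of $Z_I$. Put

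$$\omega=Z_I\bar v,\qquad Z^\perp=Z_IP_{\bar v}^\perp.$$

Condition on $J$, the other rows and the fresh rows. Then $\omega\sim\mathcal N(0,\|\bar v\|^2I_m)$ is independent of $Z^\perp$.

The direction of $\hat r$ is uniform on the sphere, by rotation invariance. Standard tail bounds show that, apart from probability $Ce^{-c\zeta^2p}$,

$$\Big|\frac{\|\omega\|}{\sqrt m\|\bar v\|}-1\Big|\le\zeta,\quad \|\hat r_I\|\le(1+\zeta)\sqrt{mR},\quad |\omega^\top u_I|\le\zeta\sqrt p\,\|\bar v\|,\quad \Big|\frac\chi{\sqrt n}-1\Big|\le\zeta. \tag{17}$$

These events do not depend on the configuration.

For a configuration, define

$$\mathcal D=\{\beta\in\mathbb R^d:\beta_T=b^\circ/\sqrt n,\ \|\beta_{-T}\|_0\le k-q,\ \|\beta-\beta^I\|\le2\rho\}.$$

For $\beta\in\mathcal D$, put $\mathcal E(\beta)=\mathcal L_0(\beta)-\min_{\mathcal D}\mathcal L_0$ and $\kappa(\beta)=v(\beta)^\top\bar v/\|\bar v\|^2$. Then

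$$Z_Iv(\beta)=\kappa(\beta)\omega+Z^\perp v(\beta),\qquad |\kappa(\beta)-1|\le2\rho,\qquad \|P_{\bar v}^\perp v(\beta)\|\le2\rho.$$

For $o\in\mathbb R^m$, let

$$\Psi(o)=\min_{\beta\in\mathcal D}\big(\mathcal E(\beta)+\|\kappa(\beta)o+Z^\perp v(\beta)\|^2\big)^{1/2}.$$

This is $2\rho$-Lipschitz in $Z^\perp$. Its mean over $Z^\perp$ depends on $o$ only through $\|o\|$. Evaluating at a zero of $\mathcal E$ bounds that mean by $2\|o\|+\sqrt m$.

Set $\Delta=-s\xi_I/\sqrt n$, $\omega'=\omega+\Delta$ and $\omega''=\|\omega'\|\,\omega/\|\omega\|$. The last two vectors have equal norms and are independent of $Z^\perp$. Apply concentration with deviation $\zeta^2\sqrt p$. For all configurations,

$$\Psi(\omega')\le\Psi(\omega'')+2\zeta^2\sqrt p,\qquad \Psi(\omega'')\le2\|\omega'\|+2\sqrt m. \tag{18}$$

### D.4 Improving the Optimum

Suppose that $\Omega$, (12) and (14)–(18) hold, and that both $\beta^I$ and $\beta^J$ are within $\rho$ of $\hat\beta$. We derive a contradiction.

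**Choice of configuration.** Take $J_1,J_2$ from (12). Obtain $b^\circ$ by rounding $b_T$ toward zero to the grid. Match each $j\in J_1$ with a different $j'\in J_2$. In each pair, let $b'$ be nonzero only at an index with the larger value of $|h|$. Give that entry magnitude $|b_j^\circ|+\iota$ and the sign of $h$ there. Then $\|b'\|_0=q$, and

$$h^\top(b'-b^\circ)\ge\iota\sum_{j\in J_2}|h_j|,\qquad (a+\ell)s^2\le q(2\iota\tau+\iota\eta). \tag{19}$$

Since $J_2$ avoids $\hat S$, we have $\hat r_2=\hat r$. Moreover,

$$\|\hat r-\bar r\|\le C\rho\sqrt n+C\sqrt p\le C\rho\sqrt n.$$

Thus (12), (15) and (16) give

$$\sum_{j\in J_2}|h_j|\ge q(\tau+\eta)-C\zeta p,\qquad \frac{s|\xi^\top\bar r|}{\sqrt n}\le C\zeta p. \tag{20}$$

**Cost of the random perturbation.** Let $\beta^\circ$ be $\hat\beta$ with its $T$-part replaced by $b^\circ/\sqrt n$. Then $\|\beta^\circ-\hat\beta\|\le\zeta\sqrt{p/n}\le\rho$, so $\beta^\circ\in\mathcal D$. Stationarity on $\hat S$ gives $\mathcal L(\beta^\circ)\le F+C\zeta^2p$.

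We have $\big|\|\bar v\|-\sqrt V\big|\le\rho$ and $\|\Delta\|\le C\sqrt p\le C\zeta\sqrt m$. Also $\|\omega'\|^2-\|\omega\|^2=\|\Delta\|^2+2\omega^\top\Delta$. So (17) yields

$$\|Z_Iv(\beta^\circ)\|\le(a+C\zeta)\|\omega\|,\qquad \|\omega''-\omega\|\le\frac{s^2+C\zeta p}{2\|\omega\|}\le C\zeta\sqrt p.$$

Using $\beta^\circ$ in the definition of $\Psi(\omega'')$, we obtain

$$\begin{aligned}\Psi(\omega'')^2&\le\mathcal E(\beta^\circ)+\big(\|Z_Iv(\beta^\circ)\|+(1+2\rho)\|\omega''-\omega\|\big)^2\\&\le\mathcal E(\beta^\circ)+\|Z_Iv(\beta^\circ)\|^2+as^2+C\zeta p.\end{aligned}$$

By (18) and $\rho\le\zeta^2$,

$$\min_{\beta\in\mathcal D}\big(\mathcal E(\beta)+\|Z_Iv(\beta)+\Delta\|^2\big)^{1/2}\le\Psi(\omega')+2\rho\|\Delta\|\le\Psi(\omega'')+C\zeta^2\sqrt p.$$

Also $\Psi(\omega'')\le C\sqrt m\le C\sqrt p/\zeta$. Squaring and adding $\min_{\mathcal D}\mathcal L_0$ therefore gives

$$\min_{\beta\in\mathcal D}\big\{\|y-X\beta-s\xi/\sqrt n\|^2+\lambda\|\beta\|^2\big\}\le F+as^2+C\zeta p.$$

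Every $\beta\in\mathcal D$ is within $4\rho$ of $\beta^J$, so $\beta_{-T}\in\mathcal C$. Consequently,

$$Q(X_Tb^\circ+s\xi)+\ell\|b^\circ\|^2\le F+as^2+C\zeta p. \tag{21}$$

**The contradiction.** Joining $b'/\sqrt n$ to any vector in $\mathcal C$ gives a $k$-sparse vector. Optimality of $\hat\beta$, followed by (14) and (19)–(21), implies

$$\begin{aligned}F&\le Q(X_Tb')+\ell\|b'\|^2\\&\le F+(a+\ell)s^2-2h^\top(b'-b^\circ)+C\zeta p\\&\le F-\iota\eta q+C\zeta p.\end{aligned}$$

Since $q\ge\eta p/(4K)$, this is impossible for sufficiently small $\zeta$.

Once $\zeta$ and $\rho$ are fixed, the excluded events have total probability at most $Ce^{-cp}$. ∎

## E Proof of Lemma 5.2

**(i)** Normalize $\|f\|_2=1$. Let $\nabla_i$ be the gradient in row $i$, and let $\delta_i$ be its Gaussian adjoint. The operator $\mathcal N_i=\delta_i\nabla_i$ multiplies a product of Hermite polynomials by its degree in row $i$.

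The squared Hermite coefficients of $f$ define a probability law for the row degrees $(D_1,\dots,D_n)$. These variables are exchangeable and sum to $D$. With $x=D/n$, it follows that $\mathbb ED_1=x$ and $\mathbb ED_1D_2\le x^2$. Moreover,

$$1-\|f'\|_2^2=\mathbb P(D_1\ge1)\le x.$$

This proves the lower bound.

For the upper bound, put $A_{12}=\delta_1\nabla_2$ and $A_{21}=\delta_2\nabla_1$. The degree operators for the rotated rows $(Z_1\pm Z_2)/\sqrt2$ are

$$\tfrac12\big(\mathcal N_1+\mathcal N_2\pm(A_{12}+A_{21})\big).$$

By invariance, each maps $f$ to a function with the same norm as $\mathcal N_1f$. Averaging the two squared norms gives

$$\mathbb ED_1^2=\tfrac14\mathbb E(D_1+D_2)^2+\tfrac14\|(A_{12}+A_{21})f\|_2^2.$$

The divergence inequality in row $1$ gives

$$\|A_{12}f\|_2^2\le\|\nabla_2f\|_2^2+\|\nabla_1\nabla_2f\|_2^2=x+\mathbb ED_1D_2,$$

and the same bound holds for $A_{21}$. Hence

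$$\mathbb ED_1^2\le2x+3\,\mathbb ED_1D_2\le2x+3x^2.$$

For $D\ge1$, Cauchy–Schwarz now gives $\mathbb P(D_1\ge1)\ge x/(2+3x)$. The case $D=0$ is trivial.

**(ii)** Given $(y,X_{-(T\cup\{j\})})$, the column $X_j$ is Gaussian with covariance at most $I$. By the Poincaré inequality, the $j$-th summand is at most the mean squared gradient of $f$ in $X_j$ at fixed $y$. In the coordinates $Z$, this gradient is $\nabla_{X_j}f-\beta_j^*\nabla_\epsilon f$. Summing over $j$ gives at most

$$(1+\|\beta^*\|^2)\|\nabla_Zf\|_2^2\le(1+K^2)D\|f\|_2^2.\qquad∎$$

## F Proof of Theorem 5.3

Take $\rho,M$ from Theorem 5.1, and let $1\le p\le c_0n$. The constant $c_0\le\rho^2$ will be fixed below. We first treat $m=Mp$.

The kernel $\exp(-p\|\beta-\beta'\|^2)$ is positive definite. Let $\Phi$ be its feature map into the unit sphere of a Hilbert space. Put $f=\Phi(\hat\beta)$, with Hermite components $f_D$. Each $f_D$ is rotation invariant, and $\sum_D\|f_D\|_2^2=1$.

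**Step 1: removing rows and columns together.** Let $W$ consist of $J$ and the first $n-m$ rows of $(y,X_{-J})$. Using independent randomness $U$, draw $\beta'$ from the conditional law of $\hat\beta$ given $W$. Let

$$A=\{\|\hat\beta-\beta'\|\le\rho/2\}.$$

Define $\mathcal F_1=\sigma(J,U,Z_{-I})$ and $\mathcal F_2=\sigma(J,U,y,X_{-J})$, and put $\pi_i=\mathbb P(A\mid\mathcal F_i)$. The vector $\beta'$ is measurable with respect to both fields.

Given $(J,U,Z)$, the vectors $\beta^I$ and $\beta^J$ are independent. They lie within $\rho/2$ of $\beta'$ with probabilities $\pi_1$ and $\pi_2$. Theorem 5.1 therefore gives

$$\mathbb E[\mathbf 1_A\pi_1\pi_2]\le Ce^{-cp}.$$

Since $\mathbb E[\mathbf 1_A/\pi_i]\le1$, Hölder's inequality gives $\mathbb P(A)^3\le\mathbb E[\mathbf 1_A\pi_1\pi_2]$. This is the inequality of [28]. It follows that

$$\|\mathbb E[f\mid W]\|_2^2=\mathbb Ee^{-p\|\hat\beta-\beta'\|^2}\le\mathbb P(A)+e^{-p\rho^2/4}\le Ce^{-c_1p}. \tag{22}$$

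**Step 2: little weight at low degree.** We form $\mathbb E[f_D\mid W]$ by removing the $m$ rows one at a time, and then the $p$ random columns one at a time. Each operation preserves the degree. Each row removal also preserves rotation invariance in the remaining rows.

By Lemma 5.2(i), removing a row retains a fraction at least $1-2D/n$ of the squared norm. Each column is uniform among at least $cn$ remaining choices. By Lemma 5.2(ii), its removal retains a fraction at least $1-CD/n$ on average. Different degrees stay orthogonal. For small $\varepsilon$, we conclude that

$$\|\mathbb E[f\mid W]\|_2^2\ge e^{-C\varepsilon p}\sum_{D\le\varepsilon n}\|f_D\|_2^2.$$

Fix $\varepsilon$ with $C\varepsilon\le c_1/2$. Then (22) implies

$$\sum_{D\le\varepsilon n}\|f_D\|_2^2\le Ce^{-c_1p/2}.$$

**Step 3: removing only rows.** Apply the upper bound in Lemma 5.2(i) $m$ times:

$$\mathbb Ee^{-p\|\hat\beta-\beta^I\|^2}=\|\mathbb E[f\mid Z_{-I}]\|_2^2\le Ce^{-c_1p/2}+\Big(1-\frac{\varepsilon}{2+3\varepsilon}\Big)^m\le Ce^{-c_2p}.$$

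With $c_3=\sqrt{c_2/2}$, Markov's inequality gives

$$\mathbb P(\|\hat\beta-\beta^I\|\le c_3)\le Ce^{-c_2p/2}. \tag{23}$$

**Step 4: supports.** Let $\beta_0$ minimize $\mathcal L_0$, the objective on the first $n-m$ rows, over $k$-sparse vectors. Then

$$\mathcal L_0(\hat\beta)\le\mathcal L(\hat\beta)\le\mathcal L(\beta_0)=\mathcal L_0(\beta_0)+\|Z_Iv(\beta_0)\|^2.$$

The last term is $V(\beta_0)$ times an independent $\chi_m^2$ variable. It is at most $Cm$, apart from probability $Ce^{-cm}$. The same argument applies to $\beta^I$. Lemma 3.2(iii), applied to the first $n-m$ rows, gives

$$n\|\hat\beta-\beta^I\|^2\le C\big(m+|\hat S\triangle\operatorname{supp}\beta^I|\big).$$

Choose $c_0$ so that $m\le n/(2K)$ and $Cm\le c_3^2n/2$. Then (23) gives

$$\mathbb P\big(|\hat S\triangle\operatorname{supp}\beta^I|\le c_4k\big)\le Ce^{-cp}. \tag{24}$$

**Step 5: arbitrary predictors.** Given the first $n-m$ rows and the predictor's randomness, $\hat\beta$ and $\beta^I$ are independent and identically distributed. By Jensen's inequality and the triangle inequality,

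$$\mathbb P(\|\hat\beta-\tilde\beta\|\le c_3/2)^2\le\mathbb P(\|\hat\beta-\beta^I\|\le c_3).$$

The same reasoning applies to supports through (24).

For general $m$, take $p=\min\{\lfloor m/M\rfloor,\lfloor c_0n\rfloor\}$. A function of the first $n-m$ rows is also a function of the first $n-Mp$ rows. If $m\ge M$, then $p\ge cm$. The case $m<M$ is absorbed by enlarging $C$. ∎

## G Proofs for Section 6

### G.1 Proof of Corollary 6.1

Choose a constant $m_0$ for which the bound in Theorem 5.3 is at most $1/2$. Resampling $m_0$ observations then moves $\hat\beta$ by more than $c$ with probability at least $1/2$.

Resample them one at a time. Each step has the same law. A single resampling therefore moves the solution by more than $c/m_0$ with probability at least $1/(2m_0)$. Passing through the solution with that observation deleted, we get

$$\mathbb P\big(\|\hat\beta-\hat\beta^-\|\ge c/(2m_0)\big)\ge1/(4m_0).$$

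As in Step 4 of Appendix F, with probability tending to one, $\hat\beta$ is within $\sqrt n$ of optimal for the reduced problem. Lemma 3.2(iii) converts the distance bound into the support bound. ∎

### G.2 Proof of Corollary 6.2

Resample the $m$ observations with the smallest terms in the definition of $\vartheta$. By the triangle inequality and Markov's inequality, this moves $\mathsf A$ by more than $c/2$ with probability at most $Cm\vartheta$. The new value does not depend on the original $m$ observations. Theorem 5.3 and exchangeability give

$$\mathbb P(\|\mathsf A-\hat\beta\|\le c/2)\le Cm\vartheta+Ce^{-cm}.$$

Take $m=\min\{n,\lceil C\log(e/\vartheta)\rceil\}$.

A Hermite monomial of degree at most $D$ involves at most $D$ rows. For a polynomial $\mathsf A$, this gives $\sum_i\mathbb E\|\mathsf A(Z)-\mathsf A(Z^{(i)})\|^2\le2DB$. Cauchy–Schwarz proves the last claim. ∎

### G.3 Proof of Theorem 6.3

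**(i)** By monotonicity and adjustment of the constants, we may assume $C\le t\le c_5n$ for a small constant $c_5$.

Add $m=\lfloor t/C_1\rfloor$ fresh rows $Z_+$ to the data, and let $\beta^+$ be the new optimum. Then

$$\mathcal L(\beta^+)\le F+\|Z_+v(\hat\beta)\|^2.$$

For large $C_1$ and $Z\in\Omega$, Markov's inequality gives $\mathbb P(\beta^+\in\mathcal R_t\mid Z)\ge1/2$.

A maximal $\varepsilon$-separated set partitions $\mathcal R_t$ into $N_\varepsilon(t)$ cells of diameter at most $2\varepsilon$. Two conditionally independent copies of $\beta^+$ fall in the same cell with conditional probability at least $1/(4N_\varepsilon(t))$. Apply Theorem 5.3 to the enlarged sample, using the second copy as the predictor. For a small constant $\varepsilon$,

$$\mathbb E\big[\mathbf 1_\Omega/N_\varepsilon(t)\big]\le Ce^{-cm}.$$

Markov's inequality gives the lower bound on $N_\varepsilon(t)$. If $c_5$ is small, Lemma 3.2(iii) shows that the corresponding supports pairwise differ in at least $ck$ features.

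**(ii)** Let $G$ be an independent copy of $Z$, and set $Z'=Z+\sqrt{t/n}\,G$. Write $F(Z')$ for the optimal value with data $Z'$. Since $Z'$ has the law of $\sqrt{1+t/n}\,Z$, we have $\mathbb EF(Z')\ge\mathbb EF(Z)$.

On $\Omega$, testing the new objective on $\mathcal R_t$ gives

$$F(Z')\le F(Z)+t+\frac{Ct}{n}\|G\|_{\rm op}^2+2\sqrt{t/n}\,\min_{\beta\in\mathcal R_t}\langle G,r(\beta)v(\beta)^\top\rangle.$$

Off $\Omega$, use $F(Z')\le\|Z'v(0)\|^2$. This contributes at most $Cne^{-cn}\le Ct$ in expectation. Taking expectations and using the symmetry of $G$, we get

$$\mathbb E\Big[\mathbf 1_\Omega\max_{\beta\in\mathcal R_t}\frac{\langle G,r(\beta)v(\beta)^\top\rangle}{\sqrt n}\Big]\le C\sqrt t. \tag{25}$$

For two points of $\mathcal R_t$, write $r,v$ and $r',v'$ for the associated vectors. Column $0$ of $rv^\top-r'v'^\top$ is $r-r'$. Hence, on $\Omega$,

$$c\sqrt n\|v-v'\|\le\|r(v-v')^\top\|_F\le(1+\|v'\|)\,\|rv^\top-r'v'^\top\|_F\le C\|rv^\top-r'v'^\top\|_F.$$

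An $\varepsilon$-separated subset of $\mathcal R_t$ thus gives a $c\varepsilon$-separated index set in (25). Sudakov's inequality yields

$$\mathbb E\big[\mathbf 1_\Omega\sqrt{\log N_\varepsilon(t)}\big]\le C\sqrt t/\varepsilon.$$

Markov's inequality completes the proof. ∎
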